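# Inefficient Alliances in Networks of Conflict: A Logarithmic Law and a Critical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent who donates part of its budget to another can end up better off, even if only a fraction $\beta$ of the donation arrives. We determine, up to absolute constants, how much such a two-party alliance can be worth in a network of pairwise constant-sum conflicts. Let $M=1+\ln(1/\beta)$, and let the donor give away at least a fraction $\kappa\in[0,1/2]$ of its budget. Over all finite networks, budgets and valuations, the largest share of the total valuation that each partner can simultaneously gain is of order $1/(1+\kappa M^2)$ for General Lotto games and $1/(M^2+\kappa M^4)$ for lottery contests. In the three-agent coalitional game it is at most $\sqrt\beta/2$. The difference arises because third parties can amplify a transfer, to an extent limited by an electrical capacity of the network. This also produces a critical dimension. On subgraphs of $\mathbb Z^d$ with valuations at most one, the best mutual gain from donating at least half of a budget stays bounded away from zero as $\beta\to0$ if and only if $d\ge3$ for General Lotto games, and $d\ge5$ for lottery contests.

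## I. Introduction

Firms and states often send resources to a partner in order to change what their own rivals do. Much of what they send may be lost on the way. Their rivals also have other conflicts, so whatever does arrive sets off adjustments well beyond the partners' own contests. **When most of a transfer is lost, how much can an alliance still be worth, and which feature of the surrounding network decides this?**

The standard model of such alliances is the coalitional Blotto game of Kovenock and Roberson [1], in which two players face one adversary. They showed that a donation can help both players, and Rietzke and Roberson [2] studied the effect under lottery contests. Discarding budget cannot help both players [3]. Shah, Paarporn and Marden [4] connected these two extremes by letting a fraction $\beta$ of the donation arrive. Using General Lotto payoffs, they found that mutually beneficial transfers exist in some games for every $\beta>0$. The three-agent model remains the setting of recent work [5], [6], and [5] names the extension to networks as an open direction.

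On networks, equilibria and the propagation of shocks are studied in [7], [8]. The closest result on alliances is due to Díaz-García, Bullo and Marden [9]. For lottery contests and lossless transfers, they show that two agents joined by a path other than a direct edge have a mutually beneficial transfer for some budgets and valuations. They leave costly transfers to future work. The theorems of [4] and [9] concern the existence of a benefit. To weigh an alliance against its costs, one also needs the size of that benefit.

Our first contribution, Theorem 1, is that **in every network the donor's gain is limited by a Dirichlet energy, plus a term that decays logarithmically in $\beta$.** The exponent of the energy is $p=2$ for General Lotto games and $p=4$ for lottery contests. Theorem 2 gives a matching construction for sufficiently distant partners on the same side of any bipartite graph of players with one adversary on each edge.

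We then combine the two results. Theorem 3 determines **the largest mutual gain over all networks, up to absolute constants, for every $\beta\in(0,1]$ and every minimum donation $\kappa\le1/2$.** For fixed $\kappa>0$ it is of order $(1+\ln(1/\beta))^{-p}$ times the total valuation. Theorem 4 shows that **on lattices with bounded valuations, donating half of a budget can remain substantially beneficial under arbitrarily large losses exactly when the dimension exceeds $p$.**

The proofs use the price parametrization of [9] and the monotonicity that underlies the variational approach of [8], [10]. We localize that monotonicity with cutoff functions, in the manner of Caccioppoli's inequality for elliptic equations. The Dirichlet principle, the random path method and the lattice capacity estimates are classical [11], [12]. The main new steps are an inequality that limits amplification on a single edge (Lemma 2) and a construction that turns a potential flow into a pair of equilibria.

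## II. Model

### A. General Lotto Games and Lottery Contests

Two agents commit resources $x$ and $y$ to a conflict, and the first obtains a share $\pi(x,y)$ of its valuation. We consider two rules. The first is the equilibrium share in the General Lotto game [13], the relaxation of the Blotto game used in [4]:
$$\pi(x,y)=\begin{cases}x/(2y),&x\le y,\\ 1-y/(2x),&x>y.\end{cases}$$
The second is the lottery (Tullock) contest used in [9], $\pi(x,y)=x/(x+y)$. Under both rules $\pi(0,0)=1/2$. To treat them together, set
$$(p,\gamma)=(2,0)\ \text{ for General Lotto},\qquad (p,\gamma)=(4,1)\ \text{ for the lottery}.$$

The letter $C$ denotes a positive absolute constant that may change from line to line. We write $\asymp$ for equality up to such constants.

### B. Inefficient Coalitional Games on Networks

*Stage 0: Initial game.* The agents are the vertices of a finite graph $(V,E)$ without isolated vertices. Agent $v$ has a budget $X_v>0$. Each edge $e$ is a conflict with valuation $\phi_e>0$, and all edges use the same rule. Let $\Phi_v=\sum_{e\ni v}\phi_e$ and $\Phi=\sum_e\phi_e$.

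*Stage 1: Transfer.* A donor $i$ sends $\tau\in(0,X_i)$ to a recipient $j\neq i$, with efficiency $\beta\in(0,1]$. The budgets become $X_i'=X_i-\tau$ and $X_j'=X_j+\beta\tau$, and the others are unchanged. We write
$$M\triangleq1+\ln(1/\beta).$$

*Stage 2: Response.* The agents observe the budgets. Each agent $v$ simultaneously divides its whole budget into amounts $x_{v,e}\ge0$ on its edges.

*Stage 3: Payoffs.* Agent $v$ receives $U_v=\sum_{e=uv}\phi_e\,\pi(x_{v,e},x_{u,e})$.

The game of [4] is the path on three vertices, with the adversary in the middle.

### C. Mutually Beneficial Alliances

An *equilibrium* is a pure Nash equilibrium of Stage 2. Given one equilibrium without the transfer and one with it, let $\Delta_v=U_v'-U_v$. The *mutual gain* of the transfer is the infimum of $\min(\Delta_i,\Delta_j)$ over all such pairs, and it is defined when both games have equilibria. Our upper bounds hold for every pair of equilibria, and our constructions have unique equilibrium payoffs for the partners. The results therefore do not depend on equilibrium selection.

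The three-agent game provides a benchmark.

**Proposition 1.** *On the three-vertex path with endpoints $i$ and $j$, the mutual gain is at most $\sqrt\beta\,\Phi/2$.*

*Proof.* Suppose the partners' shares rise by $\delta_i,\delta_j>0$. Let $y_i,y_j$ be the adversary's initial allocations, so that $y_j>0$. The map $t\mapsto\pi(t,1)$ is increasing and 1-Lipschitz. Hence
$$\delta_i\le y_i/X_i-y_i'/X_i'\le(y_i-y_i')/X_i,$$
which gives $y_j'\ge y_j+\delta_iX_i$. Therefore
$$\delta_j\le\frac{X_j+\beta\tau}{y_j'}-\frac{X_j}{y_j}\le\frac{\beta\tau}{y_j'}\le\frac{\beta}{\delta_i}.$$
Thus $\Delta_i\Delta_j\le\beta\Phi_i\Phi_j\le\beta\Phi^2/4$. ∎

## III. Limits on Inefficient Transfers

For $\chi:V\to[0,1]$, let
$$\mathcal E(\chi)\triangleq\sum_{e=uv}\phi_e|\chi_u-\chi_v|^p,$$
and let $\Phi(\chi)$ be the total valuation of the edges having an endpoint where $\chi>0$.

**Theorem 1.** *Consider any game, any transfer and any pair of equilibria with $\Delta_i>0$. For every $\chi:V\to[0,1]$ that equals $1$ at the donor and at its neighbors,*
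$$\frac{\tau}{X_i}\,\Delta_i+\gamma\,\frac{\Delta_i^2}{\Phi_i}\ \le\ C\left(\mathcal E(\chi)+\frac{\Phi(\chi)}{M^p}\right).\tag{1}$$
*If $\chi_j=0$, the term $\Phi(\chi)/M^p$ can be omitted.*

Two choices of $\chi$ explain the statement. Taking $\chi\equiv1$ bounds the gain in terms of the efficiency, whatever the graph. Taking $\chi_j=0$ bounds it in terms of the graph, whatever the efficiency. For General Lotto games, the best bound of the second kind is an effective conductance, with the valuations serving as edge conductances. The constant does not depend on the number of agents, their degrees or their budgets.

### A. Prices

Let $n(s,t)=\sqrt2\max(s,t)$ for General Lotto and $n(s,t)=s+t$ for the lottery. A *price vector* is a vector $\lambda\in\mathbb R_{\ge0}^V$ that does not vanish at both ends of any edge. On an edge $e=uv$, it assigns to $v$ the share $\pi(\lambda_u,\lambda_v)$ and the *demand* $\phi_e\xi_{v,e}$, where
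$$\xi_{v,e}\triangleq\frac{\lambda_u}{n(\lambda_u,\lambda_v)^2}.$$
Let $S_v=\sum_{e\ni v}\phi_e\xi_{v,e}$. The prices *clear* if $S_v\le X_v$ for every $v$, with equality whenever $\lambda_v>0$.

**Lemma 1.** *The shares in any equilibrium are those of a clearing price vector. Conversely, the shares of any clearing price vector arise in an equilibrium.*

*Proof.* In equilibrium no edge is left empty by both endpoints, since either one could win it by moving an arbitrarily small amount there. Payoffs are concave in an agent's own allocation. Equilibrium is thus equivalent to the absence of empty edges together with the existence of multipliers $\lambda_v\ge0$ satisfying
$$\phi_e\,\partial_1\pi(x_{v,e},x_{u,e})\le\lambda_v,\quad\text{with equality if }x_{v,e}>0.$$

If both allocations on $e$ are positive, the two equalities are equivalent to $x_{v,e}=\phi_e\xi_{v,e}$ and $x_{u,e}=\phi_e\xi_{u,e}$. If $x_{v,e}>0=x_{u,e}$, the conditions say that $\lambda_v=0<\lambda_u$ and $x_{v,e}\ge\phi_e\xi_{v,e}$, and then $\xi_{u,e}=0$. This proves the first claim.

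For the converse, allocate the demands, and let each agent with price zero put its surplus on any of its edges. The conditions above then hold. ∎

Fix an edge $e=uv$, and write
$$n=n(\lambda_u,\lambda_v),\qquad a=\lambda_v/n,\qquad b=\lambda_u/n,\qquad w=ab=\lambda_u\xi_{u,e}=\lambda_v\xi_{v,e}.$$
For the lottery, $a+b=1$ and the share of $u$ is $a$. For General Lotto, $\max(a,b)=1/\sqrt2$ and the share of $u$ is $\frac12+(a-b)/\sqrt2$. Under both rules, the share $q$ of $v$ satisfies
$$w\le\min(q,\tfrac12),\qquad q\lambda_v\le\lambda_u,\qquad q^2\le2b^2=2\lambda_u\xi_{v,e}.\tag{2}$$

Now take any two price vectors $\lambda,\lambda'$, not necessarily clearing, and define
$$T_{u,e}\triangleq(\lambda_u-\lambda_u')(\xi_{u,e}'-\xi_{u,e})=\lambda_u\xi_{u,e}'+\lambda_u'\xi_{u,e}-w-w'.\tag{3}$$
By (2), $T_{u,e}\ge-1$. One may think of $T_{u,e}$ as the power that $u$ feeds into $e$.

Put $A=a'b$, $B=ab'$ and $R=n/n'$. Then
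$$T_{u,e}=AR+B/R-w-w',\qquad T_{v,e}=A/R+BR-w-w'.\tag{4}$$
Since $a$ and $b$ never move strictly in the same direction,
$$J\triangleq A+B-w-w'=(a'-a)(b-b')\ge0.$$
Let $\delta$ be the increase in the share of $u$. Then
$$A-B=\delta\ \text{ and }\ J=\delta^2\ \ \text{(lottery)},\qquad |A-B-\delta|\le J\ \ \text{(General Lotto)}.\tag{5}$$
For General Lotto, this follows because $\delta=A-B$ when $a=a'=1/\sqrt2$ or $b=b'=1/\sqrt2$, while $\delta=A-B+J$ when $a'=b=1/\sqrt2$ and $\delta=A-B-J$ when $a=b'=1/\sqrt2$.

Finally, define the *level* of an agent by
$$H_v\triangleq\max(\lambda_v,\lambda_v')\ \ \text{(General Lotto)},\qquad H_v\triangleq\big(\sqrt{\lambda_v}-\sqrt{\lambda_v'}\big)^2\ \ \text{(lottery)}.$$
The next lemma says that an edge must dissipate power in order to deliver power, especially to an agent of lower level.

**Lemma 2.** *We have $D\triangleq T_{u,e}+T_{v,e}\ge0$. If $F\triangleq-T_{u,e}$ is positive, then $H_u>0$ and*
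$$F^p\max(1,H_v/H_u)\le(4D)^{p-1}.$$

*Proof.* Let $n_-\le n_+$ be $n$ and $n'$ in increasing order. Put $\zeta=1-n_-/n_+$ and $N=A+B$, so that $w+w'\le N\le1$. By (4),
$$D=2J+N(R+1/R-2)=2J+N\zeta^2\,n_+/n_-\ge0.\tag{6}$$
If $A\ge B$, then $T_{u,e}=J+B(R+1/R-2)+(A-B)(R-1)$. This and the symmetric identity for $B\ge A$ give
$$F\le|A-B|\,\zeta\le N\zeta.$$
Assume $F>0$. Then $\lambda_u\ne\lambda_u'$, so $H_u>0$.

*Case 1: General Lotto.* We have $F^2\le N\zeta^2\le D$. Moreover,
$$N\le(b+b')/\sqrt2\le\sqrt2H_u/n_-\qquad\text{and}\qquad \sqrt2H_v\le n_+.$$
Hence $NH_v/H_u\le n_+/n_-$, and (6) gives $F^2H_v/H_u\le D$.

*Case 2: Lottery.* Here $F\le|\delta|\zeta$ and $|\delta|\le N$. By (6),
$$\delta^2+N\zeta^2\le D,\qquad |\delta|\zeta^2\le D\,n_-/n_+.$$
In particular, $F^4\le\delta^2(|\delta|\zeta^2)^2\le D^3$.

Let $s=|\sqrt a-\sqrt{a'}|$. Then $s^2\le|\delta|$ and $Ns^2\le(a+a')s^2\le\delta^2$. Since $\lambda_v=an$ and $\xi_{u,e}=a/n$, the triangle inequality gives
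$$H_v\le2n_+(s^2+\zeta^2),\qquad\Big(\sqrt{\xi_{u,e}}-\sqrt{\xi_{u,e}'}\Big)^2\le2(s^2+\zeta^2)/n_-.$$
The first of these bounds yields
$$F^2H_v\le2n_+|\delta|\zeta^2\,(\delta^2+|\delta|\zeta^2)\le2n_-D^2.$$
Because $F>0$, the larger price of $u$ and its larger demand come from the same price vector. Factoring both differences in (3) as differences of squares therefore gives
$$F^2\le16\max(w,w')\,H_u\Big(\sqrt{\xi_{u,e}}-\sqrt{\xi_{u,e}'}\Big)^2\le\frac{32H_uN(s^2+\zeta^2)}{n_-}\le\frac{32H_uD}{n_-}.$$
Multiplying the last two displays gives $F^4H_v\le64H_uD^3$. ∎

### B. Proof of Theorem 1

Let $\lambda,\lambda'$ be clearing prices for the two equilibria. Fix $\varepsilon\in(0,1]$, subject to $\beta\le\varepsilon^4$ if $\chi_j>0$. Put
$$m=1+\ln(1/\varepsilon),\qquad L=\frac{\Phi_i}{\varepsilon^4X_i},\qquad\Psi=\mathcal E(\chi)+\frac{\Phi(\chi)}{m^p}.$$
We show that the left side of (1) is at most $C\Psi$. Taking $\varepsilon=\beta^{1/4}$ then proves (1), and letting $\varepsilon\to0$ proves the claim for $\chi_j=0$.

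We will use $\varepsilon m^{3p}\le C$ and $\Phi_i\le\Phi(\chi)\le m^p\Psi$. Also, $\lambda_iX_i=\sum_{e\ni i}\phi_ew_e\le\Phi_i$, so $\lambda_i\le\varepsilon^4L$.

*Step 1: Agents other than the donor.* Cap the prices by setting $\mu_v=\min(\lambda_v,L)$ and $\mu_v'=\min(\lambda_v',L)$. From now on, $T$ and $H$ are computed from $\mu,\mu'$. Thus $H_v\le L$ and $|\mu_v-\mu_v'|\le2\sqrt{H_vL}$.

If capping changes a price on $e$, then $\xi_{v,e}\in[0,1/L]$ both before and after capping. Capping therefore changes each of $S_v,S_v'$ by at most $\Phi_v/L$.

Let $v\ne i$, so that $X_v'\ge X_v$. If $\mu_v>\mu_v'$, then $S_v=X_v$, and so $S_v'-S_v\le X_v'-X_v$. If $\mu_v<\mu_v'$, then $S_v'=X_v'\ge S_v$. In every case,
$$\sum_{e\ni v}\phi_eT_{v,e}\le2\sqrt{H_v/L}\,\big(2\Phi_v+L(X_v'-X_v)\big).$$
Define the weights
$$h_v=\min\{m\chi_v,\ 1+\ln(L/H_v)\},$$
where the second entry is infinite if $H_v=0$. Then $h_v^p\sqrt{H_v/L}\le C$. Moreover, either $h_j=0$ or $L\beta\tau\le\Phi_i$. Summing over agents gives
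$$\sum_{v\ne i}h_v^p\sum_{e\ni v}\phi_eT_{v,e}\le C\,\Phi(\chi).\tag{7}$$

*Step 2: Edges away from the donor.* We claim that every edge $e=uv$ satisfies
$$h_u^pT_{u,e}+h_v^pT_{v,e}\ge-C\big(1+m^p|\chi_u-\chi_v|^p\big).\tag{8}$$
Label the endpoints so that $h_u\ge h_v$. In the notation of Lemma 2, the left side is $h_v^pD-(h_u^p-h_v^p)F$. We may assume $0<F\le1$. With $Z=\max(1,H_v/H_u)$, the lemma gives
$$h_v^{p-1}FZ^{1/p}\le C(h_v^pD)^{1-1/p}.$$

If $h_v=m\chi_v$, then $h_u-h_v\le t\triangleq m|\chi_u-\chi_v|$. By Young's inequality,
$$(h_u^p-h_v^p)F\le C(t\,h_v^{p-1}+t^p)F\le h_v^pD+Ct^p.$$
Otherwise $h_v=1+\ln(L/H_v)\ge1$ and $h_u-h_v\le\ln Z$. Using $(1+\ln Z)^p\le CZ^{1/p}$ and Young's inequality again,
$$(h_u^p-h_v^p)F\le p\,h_v^{p-1}(1+\ln Z)^pF\le h_v^pD+C.$$

This proves (8). Applying it in (7) to all edges not containing $i$, we obtain
$$P\triangleq\sum_{e=iv}\phi_eh_v^pT_{v,e}\le Cm^p\Psi.\tag{9}$$

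*Step 3: Edges at the donor.* Every neighbor $v$ of $i$ has $\chi_v=1$, so $1\le h_v\le m$. On $e=iv$, let $q,q'$ be the true equilibrium shares of $v$, and let $\delta_e=q-q'$. Then $\Delta_i=\sum_{e\ni i}\phi_e\delta_e$.

*Case 1: $\lambda_i'\le\varepsilon^2L$.* Neither price of the donor is changed by capping. Let $\rho=1-\tau/X_i$ and $\nu=1-\sqrt\rho$, so that $\tau/X_i\le2\nu\le2$. Using uncapped prices, define
$$Y_e=\lambda_i\xi_{i,e}'/\rho+\rho\lambda_i'\xi_{i,e}-w-w'.$$
Since both price vectors clear,
$$\sum_{e\ni i}\phi_eY_e=\lambda_i(S_i'/\rho-S_i)+\lambda_i'(\rho S_i-S_i')\le0.\tag{10}$$
We claim that every $e=iv$ satisfies
$$h_v^pT_{v,e}+m^pY_e\ge2m^p(\nu\delta_e+\gamma\delta_e^2)-C.\tag{11}$$

Suppose first that $\lambda_v,\lambda_v'\le\varepsilon L$. Then capping does not affect $e$, and $h_v=m$. Take $u=i$ in (4). The AM–GM inequality, the bound $1/\sqrt\rho-1\ge\nu$, and (5) give
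$$\begin{aligned}T_{v,e}+Y_e&=A(1/R+R/\rho)+B(R+\rho/R)-2(w+w')\\&\ge2A/\sqrt\rho+2B\sqrt\rho-2(w+w')\\&\ge2J+2\nu(A-B)\ \ge\ 2(\nu\delta_e+\gamma\delta_e^2).\end{aligned}$$

Suppose instead that one of $\lambda_v,\lambda_v'$ exceeds $\varepsilon L$, and let $Q=\max(q,q',\varepsilon)$. In an equilibrium where the price of $v$ exceeds $\varepsilon L$, its share is at most $\varepsilon$ by (2), with or without capping. In any other equilibrium, capping does not affect $e$. Hence $w,w'\le Q$ with or without capping. It follows that $Y_e\ge-2Q$, $T_{v,e}\ge-2Q$ and $|\delta_e|\le Q$.

If $Q>\varepsilon$, then $Q$ is the share of $v$ in an equilibrium where its price is at most $\varepsilon L$. There $\xi_{v,e}\ge Q^2/(2\varepsilon^2L)$ by (2). In (3), this quantity is multiplied by the other capped price of $v$, which is at least $\varepsilon L$. Thus, whether or not $Q>\varepsilon$,
$$T_{v,e}+3Q\ge Q^2/(2\varepsilon).$$
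Consequently
$$h_v^pT_{v,e}+m^p(Y_e-2\nu\delta_e-2\gamma\delta_e^2)\ge\frac{Q^2}{2\varepsilon}-9m^pQ\ge-C\varepsilon m^{2p}\ge-C.$$

This proves (11). Multiply (11) by $\phi_e$ and sum over $e\ni i$. By (9), (10) and the Cauchy–Schwarz inequality,
$$2\nu\Delta_i+2\gamma\Delta_i^2/\Phi_i\le(P+C\Phi_i)/m^p\le C\Psi.$$

*Case 2: $\lambda_i'>\varepsilon^2L$.* Consider an edge $e=iv$ with $\delta_e>\varepsilon$. Then $q>\varepsilon$ and $1-q'>\varepsilon$, so (2) forces $\lambda_v\le L$ and $\lambda_v'>\varepsilon^3L$. By (2) and (3),
$$T_{v,e}+1\ge\mu_v'\xi_{v,e}\ge\varepsilon^3L\cdot\frac{\delta_e^2}{2\varepsilon^4L}=\frac{\delta_e^2}{2\varepsilon}.$$
Hence every edge at $i$ satisfies $\max(\delta_e,0)^2\le\varepsilon^2+2\varepsilon h_v^p(T_{v,e}+1)$. Summing and using (9),
$$\Delta_i^2/\Phi_i\le2\varepsilon P+3\varepsilon m^p\Phi_i\le C\varepsilon m^{2p}\Psi.$$
Multiplying by $\Phi_i\le m^p\Psi$ also gives $\Delta_i^2\le C\varepsilon m^{3p}\Psi^2$. Both terms on the left of (1) are therefore at most $C\Psi$. ∎

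## IV. Amplified Inefficient Transfers

We next build networks out of copies of the coalitional game. Let $K$ be a finite connected bipartite graph with edge weights $c_e>0$, and call its vertices *players*. Let $\widehat K$ be obtained by placing a new agent, an *adversary*, in the middle of each edge. For distinct players $i,j$, define the *capacity*
$$\operatorname{Cap}\triangleq\min\Big\{\sum_{e=uv}c_e|f_u-f_v|^p\ :\ f_j=0,\ f_i=1\Big\},$$
where $f$ ranges over real functions on the players. For $p=2$, this is the effective conductance between $i$ and $j$.

**Theorem 2.** *Let $i$ and $j$ lie on the same side of $K$, at distance $\ell\ge17+\log_2(1/\beta)$.*

*(a) For every $\kappa\in(0,1/2]$, there is a game on a subgraph of $\widehat K$ in which the transfer $\tau=\kappa X_i$ has mutual gain at least $\operatorname{Cap}/(C\kappa)$. Each half of an edge $e$ has valuation at most $c_e$ if $e$ contains neither $i$ nor $j$, and at most $(2\kappa)^{-p/2}\min(c_e,\operatorname{Cap})$ otherwise.*

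*(b) Among games on subgraphs of $\widehat K$ in which each half of every edge $e$ has valuation at most $c_e$, the supremum of the mutual gain over transfers $\tau\ge X_i/2$ from $i$ to $j$ is $\asymp\operatorname{Cap}$.*

Thus, once the partners are logarithmically far apart, the efficiency no longer affects the order of the best attainable gain.

In the construction, every adversary initially attacks the side containing the partners. The small amount that reaches the recipient deters its adversaries, who turn on the next players. Those players pull resources from their other fronts, which draws the next adversaries toward them. The amount of resources that moves roughly doubles at each step. At the far end, the donor is no longer attacked, even with its reduced budget.

*Proof.* We first obtain a flow, then place a three-agent game on each of its edges, and finally choose the budgets.

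*Step 1: The flow.* Let $f$ be a minimizer in the definition of $\operatorname{Cap}$. By truncation we may take $0\le f\le1$. Delete the edges on which $f$ is constant, and then the isolated vertices. Orient each remaining edge $e=(u,v)$ so that $f_u<f_v$, and put
$$\theta_e=c_e(f_v-f_u)^{p-1}\le c_e.$$
The first-order conditions say that $\theta$ is conserved at every player other than $i$ and $j$. No edge enters $j$ or leaves $i$. The total flow from $j$ to $i$ equals $\sum_e\theta_e(f_v-f_u)=\operatorname{Cap}$.

Call an edge *terminal* if it contains $i$ or $j$, and *inner* otherwise. Let $\eta_e=f_v-f_u\le1$ on inner edges and $\eta_e=8\kappa\le4$ on terminal edges. For General Lotto, let $\alpha_e=1$. For the lottery, let $\alpha_e=\eta_e^2/16$ on inner edges and $\alpha_e=\eta_e/16$ on terminal edges. Finally, let $\sigma_v=2^{-\operatorname{dist}_K(j,v)}$.

*Step 2: One edge.* Fix $e=(u,v)$ and omit the subscript $e$. Put
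$$\omega=\frac{\max(\sigma_u,\sigma_v)}{\alpha},\qquad r=1+\eta,\qquad y=r+\frac{\gamma\sigma_u}{\omega},\qquad z=1+\frac{\gamma\sigma_v}{\omega}.$$
Both $\sigma_u/\omega$ and $\sigma_v/\omega$ lie in $[\alpha/2,\alpha]$. For a size $g>0$ chosen below, give the adversary on $e$ the budget $g/\omega$. Give its conflicts with $u$ and $v$ the respective valuations
$$(2-\gamma)\,g\,y^2\omega/\sigma_u\qquad\text{and}\qquad(2-\gamma)\,g\,z^2\omega/\sigma_v.\tag{12}$$
For $s\le t$ we have $n(s,t)^2=(2-\gamma)(t+\gamma s)^2$. Substitution gives Table I.

**Table I.** Two price configurations on an edge $(u,v)$.

| | $u$ attacked | $v$ attacked |
|---|---|---|
| Prices of $u$, adversary, $v$ | $(\sigma_u,\ r\omega,\ 0)$ | $(0,\ \omega,\ \sigma_v)$ |
| Demand of $u$ | $gr/\sigma_u$ | $gy^2/\sigma_u$ |
| Total demand of the adversary | $g/\omega$ | $g/\omega$ |
| Demand of $v$ | $gz^2/(r\sigma_v)$ | $g/\sigma_v$ |
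| Valuation lost by the attacked player | $gy$ | $gz$ |

Being attacked lowers the demand of $u$ by $gI/\sigma_u$, and being attacked raises the demand of $v$ by $gO/\sigma_v$, where
$$I\triangleq y^2-r\le\eta+\eta^2+11\gamma\alpha,\qquad O\triangleq1-\frac{z^2}{r}\ge\frac{\eta-3\gamma\alpha}{1+\eta}.$$
On inner edges, these bounds give $I\le\eta\exp(2\eta)$ and $O>\eta\exp(-2\eta)$. On terminal edges, they give $I\le6\eta$ and $O>\eta/8=\kappa$.

*Step 3: Sizes and budgets.* No edge contains both $i$ and $j$, so we may set
$$g_e=\frac{\theta_e}{\eta_e}\times\begin{cases}8,&j\in e,\\ \exp(-2f_u-2f_v),&e\text{ inner},\\ \exp(-4)/6,&i\in e.\end{cases}$$
For every edge $e=(u,v)$, we then have
$$g_eI_e\le\theta_e\exp(-4f_u)\ \text{ if }u\ne j,\qquad g_eO_e>\theta_e\exp(-4f_v)\ \text{ if }v\ne i.$$
By conservation of $\theta$, each player other than $i,j$ demands strictly more in total when attacked on all its edges than when attacked on none.

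Give every player, including $i$ and $j$, a budget equal to its total demand when attacked on all its edges. In particular,
$$X_i=2^\ell\sum_{e\ni i}g_e,\qquad\tau=\kappa X_i=\frac{2^\ell\exp(-4)}{48}\operatorname{Cap}.$$

Before the transfer, let every adversary attack its player on the side of $i$ and $j$. The corresponding prices clear, and every player on the other side has a strict surplus.

After the transfer, let every adversary attack its other player. Since $O_e>\kappa$ on terminal edges, the donor now demands less than $X_i-\tau$. The recipient's demand rises by
$$\sum_{e\ni j}g_eI_e\le48\operatorname{Cap}<\beta\tau,$$
where we used $\beta2^\ell\ge2^{17}>48^2\exp(4)$. These prices therefore also clear, and every player on the partners' side has a strict surplus.

By Lemma 1, both configurations yield equilibria. The partners lose no valuation in the second one. Since $y,z\ge1$, Table I gives
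$$\Delta_j\ge\sum_{e\ni j}g_e=\frac{\operatorname{Cap}}{\kappa},\qquad\Delta_i\ge\sum_{e\ni i}g_e=\frac{\exp(-4)\operatorname{Cap}}{48\kappa}.$$

*Step 4: Other equilibria.* Fix either budget profile $X$. Let $\lambda$ be the prices just constructed, and let $\tilde\lambda$ be clearing prices of any equilibrium. Summing the inequality $D\ge0$ over edges with weights $\phi_e$ gives
$$0\le\sum_v(\lambda_v-\tilde\lambda_v)(\tilde S_v-S_v)=-\sum_v\big[\lambda_v(X_v-\tilde S_v)+\tilde\lambda_v(X_v-S_v)\big].$$
Every player with a surplus under $\lambda$ therefore has $\tilde\lambda_v=0$ and wins all its conflicts outright. Each adversary must then spend its whole budget against the same player as in our construction. The attacked players face the same opposing allocations, so they obtain the same best-response payoffs. Hence $\Delta_i$ and $\Delta_j$ are the same for every pair of equilibria.

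*Step 5: Valuations.* The valuations (12) are at most $Cg_e/\alpha_e$. On inner edges, $g_e\le c_e\eta_e^{p-2}$ and $\alpha_e\ge\eta_e^{p-2}/16$, so they are at most $Cc_e$. On terminal edges they are at most $C\theta_e(2\kappa)^{-p/2}$, and $\theta_e\le\min(c_e,\operatorname{Cap})$. Dividing all valuations by an absolute constant preserves the equilibria and proves (a).

The lower bound in (b) is (a) with $\kappa=1/2$. For the upper bound, let $\chi=f$ on the players and $\chi=\max(f_u,f_v)$ at the adversary on $uv$. Then $\chi=1$ at $i$ and its neighbors, $\chi_j=0$, and $\mathcal E(\chi)\le\operatorname{Cap}$. Theorem 1 applies. ∎

## V. The Value of Inefficient Alliances

### A. Arbitrary Networks

Let $\Gamma(\beta,\kappa)$ be the supremum of the mutual gain divided by $\Phi$, over all games and all transfers of efficiency $\beta$ with $\tau\ge\kappa X_i$.

**Theorem 3.** *Uniformly over $\beta\in(0,1]$ and $\kappa\in[0,1/2]$,*
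$$\Gamma(\beta,\kappa)\asymp\frac1{1+\kappa M^2}\quad\text{(General Lotto)},\qquad\Gamma(\beta,\kappa)\asymp\frac1{M^2+\kappa M^4}\quad\text{(lottery)}.$$
*These orders are attained on paths with at most $CM$ agents.*

Suppose that forming the alliance costs each partner $\epsilon\Phi$, and fix $\kappa>0$. By Proposition 1, the three-agent game can repay this cost only if $\beta\ge4\epsilon^2$. Over all networks, the break-even efficiency is $\exp(-\Theta(\epsilon^{-1/p}))$ as $\epsilon\to0$.

The two rules differ qualitatively when small donations are allowed. Under the lottery, the relative gain still vanishes uniformly as $\beta\to0$. Under General Lotto, a donation of order $M^{-2}X_i$ can win each partner a constant fraction of the whole network's valuation, for every $\beta$.

*Proof.* Apply Theorem 1 with $\chi\equiv1$. If $\Delta_i>0$, it gives $\kappa M^p\Delta_i\le C\Phi$. For the lottery it also gives $M^2\Delta_i\le C\Phi$, and for General Lotto we have the trivial bound $\Delta_i\le\Phi$. Hence $\Gamma\le C/(M^{p-2}+\kappa M^p)$.

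For the lower bound, let $\ell\asymp M$ be the least even integer that is at least $17+\log_2(1/\beta)$. Let $K$ be a path from $j$ to $i$ with $\ell$ edges of unit weight, so that $\operatorname{Cap}=\ell^{1-p}$. Apply Theorem 2(a) with $\bar\kappa=\max(\kappa,\ell^{-2})$.

Each of the four halves of terminal edges has valuation at most $\bar\kappa^{-p/2}\ell^{1-p}\le\ell$. Thus $\Phi\le6\ell$, and
$$\Gamma(\beta,\kappa)\ge\frac1{C\bar\kappa\ell^p}\ge\frac1{C(M^{p-2}+\kappa M^p)}.$$
∎

### B. Lattices

In a large network, the partners' own stakes may be a small part of $\Phi$. We therefore also measure gains against the valuation of a single conflict. Let $\Gamma_d(\beta)$ be the supremum of the mutual gain over games on finite subgraphs of $\mathbb Z^d$ with all valuations at most $1$, and over transfers of efficiency $\beta$ with $\tau\ge X_i/2$. In this subsection, constants may depend on $d$.

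**Theorem 4.** *With $p=2$ for General Lotto and $p=4$ for the lottery,*
$$\Gamma_d(\beta)\asymp\begin{cases}M^{d-p},&d<p,\\ \big(\ln(1+M)\big)^{1-p},&d=p,\\ 1,&d>p.\end{cases}$$

For General Lotto games, the best gain thus decays like $1/\ln(1/\beta)$ on the line and like $1/\ln\ln(1/\beta)$ in the plane, and it does not decay in three dimensions. This is the threshold in Pólya's recurrence theorem, and effective conductance governs both.

*Proof.* For integers $k\ge0$, let $\Lambda(k)=\sum_{s=1}^ks^{-(d-1)/(p-1)}$. The claim is equivalent to $\Gamma_d(\beta)\asymp\Lambda(\lceil M\rceil)^{1-p}$.

*Upper bound.* If $d>p$, use $\Delta_i\le2d$. Otherwise, place the donor at the origin. Let $k=\lceil M\rceil$ if $d<p$ and $k=\lceil\sqrt M\rceil$ if $d=p$. Put $\chi_0=1$ and
$$\chi_v=1-\frac{\Lambda(\min(\|v\|_1-1,\,k))}{\Lambda(k)}\qquad(v\ne0).$$
At most $Cs^{d-1}$ edges join the spheres of radii $s\ge1$ and $s+1$. Hence $\mathcal E(\chi)\le C\Lambda(k)^{1-p}$ and $\Phi(\chi)\le Ck^d$. For our choices of $k$, both $\Lambda(k)^{1-p}$ and $k^d/M^p$ are at most $C\Lambda(\lceil M\rceil)^{1-p}$. Theorem 1 gives the bound.

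*Lower bound.* Let $k\asymp M$ be an integer with $2k\ge17+\log_2(1/\beta)$. Put $j=0$ and $i=(2k,0,\dots,0)$. Draw $t$ uniformly from $[0,1]^{d-1}$, and consider the points
$$\big(s,\ \lfloor\bar s\,t\rfloor\big),\qquad\bar s=\min(s,2k-s),\qquad s=0,\dots,2k.$$
Consecutive points differ by at most one in each coordinate. Join them by shortest lattice paths, chosen by a fixed rule. This gives a random path from $j$ to $i$. Let $K$ be the union of all possible such paths, with unit weights, and let $P_e$ be the probability that $e$ is used.

Consider the edges whose endpoints have smallest first coordinate $s$. The path uses at most $2d$ of them. It uses a given one only if $\lfloor\bar st\rfloor$ takes one of at most $C$ values, so $P_e\le C(1+\bar s)^{1-d}$. Consequently
$$\sum_eP_e^{p/(p-1)}\le C\Lambda(k).$$
For any $f$ with $f_j=0$ and $f_i=1$, averaging over paths and applying Hölder's inequality gives
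$$1\le\sum_{e=uv}P_e|f_u-f_v|\le\Big(\sum_{e=uv}|f_u-f_v|^p\Big)^{1/p}\big(C\Lambda(k)\big)^{1-1/p}.$$
Thus $\operatorname{Cap}\ge\Lambda(k)^{1-p}/C$. Doubling all coordinates embeds $\widehat K$ in $\mathbb Z^d$, and Theorem 2(b) completes the proof. ∎

## VI. Conclusion

Third parties can restore much of the strategic effect of a transfer that is almost entirely lost. For General Lotto games and lottery contests, we determined the order of the largest mutual gain over all networks, and we showed that a capacity of the network governs when this gain survives as $\beta\to0$.

These results describe the best case over budgets and valuations. The games attaining them have widely unequal budgets, and we have not optimized the constants. Alliances with several donors, and Blotto games whose budgets must be met with certainty, are not covered.
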